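# The Price of Short Packets in Online Federated Kernel Regression: Tight Bounds for Clients with Few Distinct Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Partial-sharing online federated learning (PSO-Fed) shortens packets in both directions and lets idle clients keep learning. This paper determines what any such strategy can achieve on a problem that no client can solve alone. Each of $K$ clients observes a $D$-dimensional model at $r\le D/2$ private points, whose feature vectors are uniform on a cube. In each round, $C$ random clients exchange $b$ bits each way with the server. For $r\le b\le D$, reaching a small mean-square deviation $\varepsilon$ takes at least order $\frac{KD}{Cb}\ln(1+\frac{D}{rK\varepsilon})$ rounds. With noise-free labels this order is attained, provided that $b\gtrsim\log D$, $K\gtrsim D\log(1/\varepsilon)$ and $\varepsilon\ge2^{-D}$. Thus, for $r=1$ and $K\ge D/\varepsilon$, short packets cost order $D^2/\varepsilon$ bits in total, whereas long packets need only $O(D^2\log^2(1/\varepsilon))$. The proof rests on a Fisher information bound that accounts for the downlink and stays finite without noise. The lower bound also holds for noisy streams of random Fourier features under worst-case input distributions.**

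***Index Terms*—Online federated learning, partial sharing, minimax lower bounds, downlink communication, Fisher information, random Fourier features.**

## I. Introduction

In online federated learning (FL), clients with streaming data train a common model through a server, and communication is often the dominant cost. Online-Fed [1] contacts a few random clients per round and exchanges all $D$ model entries with each. Gogineni, Werner, Huang and Kuh [2] introduced PSO-Fed and its event-triggered variant ETPSO-Fed. These exchange only $M$ entries each way, and unselected clients continue to learn. In simulations they match Online-Fed with 80% and 84.5% less communication, respectively. Later work treats asynchrony [3] and poisoning [4]. These analyses leave open how far packets can be shortened, and whether local learning can make up for the missing bits.

Existing lower bounds do not settle this question. Those for distributed estimation [5]–[8] charge only for what the clients send, and in Gaussian models they vanish with the noise variance. The downlink bound in [9] concerns zero-respecting methods with random sparsifiers. The work in [10] counts both directions, but for approximating the least-squares optimum on worst-case inputs. For noise-free regression, [11] proves an $\Omega(D^2)$ memory bound, and [12], [13] show that limited memory forces more samples, up to $\Omega(D\log(1/\varepsilon))$. A memory-limited learner still sees its estimate and a sample together, so it can converge exponentially.

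With short packets, the server holds the estimate, the client holds the sample, and neither can compute the prediction error accurately. We show that this acts as label noise. For one point per client and a total budget of $B\le D^2$ bits on each client's link, the equivalent noise variance is $4^{-B/D}$, up to a factor $O(1+B/D)$. This leads to the optimal number of rounds, up to absolute constants, for the communication pattern of PSO-Fed in the range stated in the abstract. To our knowledge, these are the first such bounds for noise-free regression that cover arbitrary interactive strategies.

We follow [7] in combining Fisher information with the van Trees inequality. Here, however, the Fisher information of a raw sample is infinite, and a free downlink would make that of a single bit arbitrarily large. The required estimate is related to anti-concentration of inner products on large rectangles [14]. The idea of proving Fourier decay in most directions appears in [15], and Fourier methods are also used in [10]. We obtain decay from the sharp Hausdorff–Young inequality [16], in the spirit of the density bounds in [17]. A local form of Glaeser's inequality [18] converts this decay into a Fisher information bound.

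Section II sets up the model, and Section III constructs a strategy for given bit budgets. Section IV proves the lower bound and the round complexity. Section V draws consequences for PSO-Fed, and Section VI concludes. The appendices contain the analytic estimates.

## II. Preliminaries

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The symbols $c,c_1,c_2,\dots$ denote positive absolute constants, and $c$ may change between occurrences.

### A. Kernel Regression

As in [2], the target function is linear in random Fourier features (RFF) [19]. After rescaling,

$$f(x)=w^{T}\phi(x),\qquad \phi(x)=\big(\cos(\omega_j^Tx+\beta_j)\big)_{j=1}^D,\qquad \|w\|\le1. \tag{1}$$

The stream of client $k$ revisits $r$ private input points, as when fixed sensors measure a field. Their feature vectors form the rows of a matrix $Z_k$. We assume the following.

**A1:** $D\ge20$ and $1\le r\le D/2$. All entries of $Z_1,\dots,Z_K\in\mathbb R^{r\times D}$ are independent and uniform on $[-1,1]$.

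**A2:** Client $k$ knows $Z_k$ and $y_k=Z_kw$ exactly.

Under A1, each local correlation matrix has rank $r$, while the population correlation matrix is $I/3$. Assumption A2 grants perfect local learning, since a client holding $(Z_k,y_k)$ can simulate its noisy stream. Section IV-C transfers the lower bounds to streams generated by (1).

### B. Federated Strategies

**A3:** Bits travel between the server and individual clients according to a finite schedule that is independent of the data. A client hears only its own link. Each bit is a Borel function of the sender's data, the bits it has received, and common randomness, which also determines the schedule.

Client $k$ sends $U_k$ bits and receives $V_k$ bits in total, and $B_k=U_k+V_k$. Memory and computation are unrestricted. The server outputs $\hat w$, with mean-square deviation

$$\mathrm{MSD}=\sup_{\|w\|\le1}\mathbb E\|\hat w-w\|^2 .$$

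The expectation includes the $Z_k$. The excess test error at a fresh feature vector is $\|\hat w-w\|^2/3$.

An *$(n,C,b)$-strategy* runs for $n$ rounds. Each round independently selects a uniformly random set of $C$ clients, each of which receives $b$ bits and sends $b$ bits. With $Q$-bit words, PSO-Fed is such a strategy with $b=QM$, under coordinated or uncoordinated sharing. ETPSO-Fed is one with $b=QM+1$, where the extra bit encodes silence.

## III. A Strategy for Given Bit Budgets

Let every client have budgets $U$ and $V$, with $B=U+V\le D^2$. Define

$$U_0=2\lceil\log_2(2D+2)\rceil,\qquad \Gamma=\frac{D^2}{r\min\{U,D\}}.$$

The server visits the clients in turn. After $k$ visits it holds $w_k$ in the unit ball, starting from $w_0=0$. Write $e=w-w_k$. The expectations in (2) and (3) below are conditional on earlier visits.

*Downlink.* The server sends a point $\tilde w$ from a net of the unit ball with at most $2^V$ points, so that $\|\tilde w-w_k\|\le3\cdot2^{-V/D}$. Put $\delta=w-\tilde w$. If $V=0$, we take $\tilde w=0$, and the clients may then speak in any order.

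*Short uplink ($U\ge U_0$).* The client computes $g=\frac3rZ^T(y-Z\tilde w)$, which satisfies

$$\mathbb Eg=\delta,\qquad \mathbb E\|g\|^2\le(1+3D/r)\|\delta\|^2,\qquad \|g\|\le6D\le2^D.$$

As in [20], it rounds $\|g\|$ without bias to an adjacent value $\hat a\in\{0,2^{-D},2^{1-D},\dots,2^D\}$. Hence $\hat a\le2\|g\|+2^{-D}$. It sends $\hat a$ and the signs of $\gamma_j^Tg$ for $\lceil U/2\rceil$ fresh common standard Gaussian vectors $\gamma_j$, as in [21].

Let $\hat\delta$ be the average of $\hat a\sqrt{\pi/2}\,\mathrm{sign}(\gamma_j^Tg)\gamma_j$ over $j$. Since $\sqrt{\pi/2}\,\mathrm{sign}(\gamma_j^Tg)\gamma_j$ has mean $g/\|g\|$ and second moment $\pi D/2$,

$$\mathbb E\hat\delta=\delta,\qquad \mathbb E\|\hat\delta\|^2\lesssim\Gamma\big(\|\delta\|^2+4^{-D}\big). \tag{2}$$

The server sets $\hat e=\hat\delta+\tilde w-w_k$.

*Long uplink ($r=1$, $U\ge3D$).* Let $z^T$ be the client's row and $\ell=\lfloor U/D\rfloor-2$. The client sends the center $\hat z$ of the grid cube of side $2^{1-\ell}$ that contains $z$. It uses $2D$ more bits for an unbiased rounding $\hat a$ of $y-z^T\tilde w\in[-2\sqrt D,2\sqrt D]$, with error at most $2^{-D}$. With $\kappa=(1-4^{-\ell})/3$, the server sets

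$$\hat e=\kappa^{-1}\hat z\big[\hat a-\hat z^T(w_k-\tilde w)\big]=\kappa^{-1}\hat z\big[\hat z^Te+(z-\hat z)^T\delta+(\hat a-z^T\delta)\big].$$

Here $\mathbb E\hat z\hat z^T=\kappa I$. The vector $z-\hat z$ is centered and independent of $\hat z$, with covariance $4^{-\ell}I/3$. Therefore

$$\mathbb E\hat e=e,\qquad \mathbb E\|\hat e\|^2\lesssim D\big(\|e\|^2+4^{-\ell}\|\delta\|^2+4^{-D}\big)\lesssim D\big(\|e\|^2+4^{-B/D}\big). \tag{3}$$

*Aggregation.* The server projects $w_k+\mu_k\hat e$ onto the unit ball to obtain $w_{k+1}$.

**Theorem 1:** Assume A1–A3, $U\ge U_0$ and $B\le D^2$. For suitable step sizes $\mu_k$,

$$\mathrm{MSD}\lesssim e^{-cK/\Gamma}+\frac{\Gamma}{K}\,4^{-V/D}. \tag{4}$$

If $r=1$, then $V$ can be replaced by $B$ in (4).

*Proof:* Use the long uplink when it applies and the short one otherwise. Let $\tau=4^{-B/D}$ if $r=1$, and $\tau=4^{-V/D}$ otherwise. These two values differ by at most a factor 64 when $U<3D$. By (2) and (3), $\mathbb E\hat e=e$ and $\mathbb E\|\hat e\|^2\le G(\|e\|^2+\tau)$ for some $G$ with $1\le G\lesssim\Gamma$. Set

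$$\zeta_0=1,\qquad \mu_k=\frac{\zeta_k}{G(\zeta_k+\tau)},\qquad \zeta_{k+1}=(1-\mu_k)\zeta_k .$$

By induction,

$$\mathbb E\|w-w_{k+1}\|^2\le(1-2\mu_k+G\mu_k^2)\zeta_k+G\mu_k^2\tau=\zeta_{k+1}.$$

The function $\Phi(\zeta)=\ln(1/\zeta)+\tau/\zeta$ is convex and decreasing, so

$$\Phi(\zeta_{k+1})-\Phi(\zeta_k)\ge|\Phi'(\zeta_k)|\,\mu_k\zeta_k=1/G.$$

Thus $\Phi(\zeta_K)\ge K/G$, which gives $\zeta_K\le\max\{e^{-K/(2G)},\,2G\tau/K\}$. □

## IV. Performance Limits

### A. Lower Bound on the Mean-Square Deviation

Let $d=D-r+1$. For a real parameter $m\in[5,d/2]$, define $\Psi_m(0,B)=0$ and

$$\Psi_m(U,B)=r\,\big(r+\min\{U,D\}\big)\;m\;4^{\frac{m}{m-1}\frac Bd},\qquad U\ge1.$$

We draw $w$ from the prior

$$p_0(w)=\prod_{j=1}^D\sqrt D\cos^2\!\big(\pi\sqrt D\,w_j/2\big),\qquad |w_j|\le D^{-1/2}.$$

It is supported in the unit ball and bounded by $D^{D/2}$. Its Fisher information matrix has trace $\pi^2D^2$.

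As a smoothing device, let $y=Zw+\sigma\nu$ with $\nu\sim\mathcal N(0,I_r)$ and $0<\sigma\le1$. The score of $(Z,y)$ is $Z^Ts$, where $s=\nu/\sigma$. Observing which cell of a finite partition $\mathcal P$ contains $(Z,y)$ gives Fisher information with trace

$$J(\mathcal P,w)=\sum_{A\in\mathcal P}\Pr(A\mid w)\,\big\|\mathbb E[Z^Ts\mid A,w]\big\|^2 .$$

The following lemma is the main step. It lets the partition depend on the true parameter, as long as its cells come from a bounded list.

**Lemma 1:** Assume A1. Let $\mathcal A$ be a family of at most $2^B$ Borel sets of pairs $(Z,y)$. For each $w$, let $\mathcal P_w$ be a partition into at most $2^U$ members of $\mathcal A$, chosen measurably. Then, uniformly in $\sigma\in(0,1]$ and $m\in[5,d/2]$,

$$\mathbb E_{w\sim p_0}J(\mathcal P_w,w)\lesssim\Psi_m(U,B).$$

The proof is in Appendix B.

**Theorem 2:** Under A1–A3, every strategy satisfies, for every $m\in[5,d/2]$,

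$$\mathrm{MSD}\gtrsim\frac{D^2}{D^2+\sum_{k=1}^K\mathbb E\,\Psi_m(U_k,B_k)}. \tag{5}$$

In particular, if all clients have budgets $U\ge1$ and $B\le D^2$, then

$$\mathrm{MSD}\gtrsim\min\left\{1,\ \frac{D^2\,4^{-B/d}}{Kr\,(r+\min\{U,D\})\,(1+B/D)}\right\}. \tag{6}$$

*Proof:* Fix the common randomness, and run the strategy on labels smoothed with independent noise. Let $\Pi=(\Pi_1,\dots,\Pi_K)$ list the bits on the $K$ links. The van Trees inequality [22] states that

$$\mathbb E\|\hat w-w\|^2\ge\frac{D^2}{\pi^2D^2+\mathbb E\|\nabla_w\ln\Pr(\Pi\mid w)\|^2}. \tag{7}$$

It applies because each transcript probability is smooth in $w$, and is either everywhere positive or identically zero.

For $t\in\{0,1\}^{B_k}$, let $A_{k,t}$ be the set of data on which client $k$, when fed the downlink bits of $t$, produces the uplink bits of $t$. For an attainable transcript, the event $\{\Pi=(t_1,\dots,t_K)\}$ is the product $\prod_kA_{k,t_k}$. Hence the clients' data are independent given $w$ and $\Pi$.

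Fix $w$. The score of $\Pi$ is $\sum_kg_k$, where $g_k=\mathbb E[Z_k^Ts_k\mid\Pi]$. For $k\ne l$, conditional independence gives

$$\mathbb E\,g_k^Tg_l=\mathbb E\,(Z_k^Ts_k)^T(Z_l^Ts_l)=0 .$$

Now also fix the data of all clients other than $k$. The uplink bits of client $k$ then determine its downlink bits. So the level sets of $\Pi_k$ form a partition $\mathcal P$ into at most $2^{U_k}$ of the sets $A_{k,t}$, and the conditional mean of $\|g_k\|^2$ is $J(\mathcal P,w)$. There are finitely many such partitions. Applying Lemma 1 to a maximizing one for each $w$ yields

$$\mathbb E\|\nabla_w\ln\Pr(\Pi\mid w)\|^2\lesssim\sum_k\Psi_m(U_k,B_k).$$

We next remove the smoothing. When $w\sim p_0$, the pair $(Z_k,Z_kw)$ has a density. Translation of a bounded Borel function is continuous in measure, so

$$\mathbb E\big|1_A(Z_k,Z_kw+\sigma\nu_k)-1_A(Z_k,Z_kw)\big|\to0\quad\text{as }\sigma\to0$$

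for every Borel set $A$. The smoothed and noise-free transcripts therefore agree with probability tending to one. Since $\hat w$ takes finitely many values, the bound passes to $\sigma=0$. Averaging over the common randomness with Jensen's inequality proves (5).

For (6), take $m=\min\{5+B/d,\ d/2\}$. Then $m\lesssim1+B/D$, and $B/(d(m-1))\le10$ because $B\le D^2$. □

For $r=1$, $U\ge U_0$, and $K$ at least a large constant times $\Gamma(1+B/D)$, the bounds (4) and (6) agree within a factor $O(1+B/D)$. For $\max\{r,U_0\}\le U\le B\le3D$, they show that the optimal MSD has order $\min\{1,D^2/(KrU)\}$. This order is attained with $V=0$, so a downlink of that size gains at most a constant factor.

### B. Optimal Number of Rounds

Let $n^\star(\varepsilon)$ be the least $n$ for which some $(n,C,b)$-strategy has $\mathrm{MSD}\le\varepsilon$.

**Theorem 3:** There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Assume A1–A3, $r\le b\le D$ and $\varepsilon\le\varepsilon_0$. Then

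$$n^\star(\varepsilon)\gtrsim\left\lceil\frac{KD}{Cb}\,\ln\!\Big(1+\frac{D}{rK\varepsilon}\Big)\right\rceil. \tag{8}$$

If also $b\ge U_0$, $\varepsilon\ge2^{-D}$ and $K\ge c_0D\ln(1/\varepsilon)$, then (8) holds with $\lesssim$ as well.

*Proof:* Write

$$p=\frac CK,\qquad \lambda=np,\qquad T=\frac{2b\lambda}{D},\qquad a=\frac{D}{rK\varepsilon}.$$

Client $k$ is selected $N_k\sim\mathrm{Bin}(n,p)$ times. We must show that the required $T$ has order $\ln(1+a)$.

*Lower bound.* Take $m=5$ and put $\vartheta=1024^{b/D}\le1+1023\,b/D$. Since $d\ge D/2$ and $r\le b$, we have $\Psi_5(bN_k,2bN_k)\lesssim rbN_k\vartheta^{N_k}$. Moreover,

$$\mathbb E\,N_k\vartheta^{N_k}=\lambda\vartheta\,\big(1+p(\vartheta-1)\big)^{n-1}\le1024\,\lambda\, e^{512T}.$$

Thus (5) gives

$$\mathrm{MSD}\gtrsim\Big(1+\frac{rK}{D}\,Te^{512T}\Big)^{-1}.$$

If $\mathrm{MSD}\le\varepsilon\le\varepsilon_0$, it follows that $e^{513T}-1\ge Te^{512T}\ge ca$. Hence $T\gtrsim\ln(1+a)$.

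*Upper bound.* A binomial variable with mean $\lambda$ is at least $\max\{1,\lfloor\lambda\rfloor\}$ with probability at least $\min\{1,\lambda\}/2$. For $\lambda\ge1$ this is the usual bound on its median, and for $\lambda<1$ it follows from $1-e^{-\lambda}\ge\lambda/2$. The selection indicators are negatively associated, so Chernoff bounds apply to the number of clients selected often enough [23]. When too few are, the server outputs zero.

Suppose first that $T\le96$, and let $U=\min\{D,\ b\max\{1,\lfloor\lambda\rfloor\}\}$. At least $K'=\lceil K\min\{1,\lambda\}/4\rceil$ clients can send $U$ bits, except with probability

$$e^{-K\min\{1,\lambda\}/16}\lesssim\frac1{KT}.$$

We have $K'U\gtrsim KDT$. Theorem 1 with $V=0$ therefore gives $\mathrm{MSD}\lesssim D/(rKT)$.

Suppose next that $T>96$, so that $n\ge\lambda\ge48$. Split the clients into two halves, and use three periods of $\lfloor n/3\rfloor$ rounds. With probability at least $1/8$, a client is selected at least $\lambda/12$ times in every period. It can then exchange

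$$W=\lfloor D\min\{T/24,\ D\}\rfloor\ge4D$$

bits each way per period. Except with probability $2e^{-cK}$, both halves contain at least $cK$ such clients. The server uses them as follows.

1. The first half runs the long uplink on one row each, with $U=W$ and $V=0$.
2. The server sends a $W$-bit net point $\tilde w$ for the resulting estimate to the second half. By Theorem 1, $\mathbb E\|w-\tilde w\|^2\lesssim4^{-W/D}+e^{-cK/D}$.
3. The second half runs the short uplink with $U=D$. The server outputs $\tilde w$ plus the average of their $\hat\delta$.

These $\hat\delta$ are independent given $\tilde w$, so (2) yields

$$\mathrm{MSD}\lesssim\frac{D}{rK}\big(4^{-T/24}+4^{-D}+e^{-cK/D}\big)+e^{-cK}.$$

For large $c_0$, the terms not involving $T$ contribute at most $\varepsilon/2$.

In both cases, $\mathrm{MSD}\le\varepsilon/2+c_1\varepsilon a/(e^{cT}-1)$. This is at most $\varepsilon$ once $T$ exceeds a large constant times $\ln(1+a)$. □

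### C. Streams of Random Fourier Features

**Proposition 1:** Let $D$ and $r$ be as in A1. Let the frequencies in (1) be drawn independently from a density on $\mathbb R^L$, for any $L\ge1$. Each client draws $r$ independent points from a common input distribution. At each of finitely many time steps, it observes a uniformly chosen one of them, with a label corrupted by independent $\mathcal N(0,\sigma_\nu^2)$ noise, where $\sigma_\nu>0$. Then, for almost every choice of frequencies, the lower bounds of Theorems 2 and 3 hold for the supremum of the MSD over input distributions.

*Proof:* Almost surely, the first coordinates of the $\omega_j$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $\phi$ then has dense range in $[-1,1]^D$. Given $\eta>0$, choose a finitely valued Borel map $z\mapsto x(z)$ with $\|\phi(x(z))-z\|\le\eta$. Take as input distribution the law of $x(z)$ for uniform $z$.

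A client satisfying A1 and A2 can feed a streaming strategy the pairs $(x(z),\,z^Tw+\text{noise})$, where $z$ is a row of $Z_k$. Over $n$ time steps, the simulated and true data differ by at most $nK\eta/\sigma_\nu$ in total variation. Projecting $\hat w$ onto the unit ball does not increase the loss and bounds it by 4. The two risks then differ by at most $4nK\eta/\sigma_\nu$. Let $\eta\to0$. □

## V. Consequences for Partial Sharing

In items 1–3 we assume A1–A3, $r=1$ and $2^{-D}\le\varepsilon\le\varepsilon_0$.

1) *Full sharing converges exponentially.* Run Online-Fed in exact arithmetic with $\mu=1/D$ and $w_0=0$. Its local step satisfies $\|e-\mu zz^Te\|^2\le\|e\|^2-(z^Te)^2/D$. If $K$ is at least a large constant times $D$, the pooled correlation matrix dominates $I/6$ except with probability $2e^{-cK}$ [24, Thm. 4.6.1]. Convexity then gives $\mathrm{MSD}\le e^{-n/(6D)}+2e^{-cK}$.

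2) *Short packets can increase total communication.* Let $K\ge D/\varepsilon$. By (8), every strategy with $b\le D$ uses $2nCb\gtrsim D^2/\varepsilon$ bits. This covers PSO-Fed with $QM\le D$, as well as one-bit-per-entry methods such as SignSGD. By Theorem 1, long packets need only $O(D^2\log^2(1/\varepsilon))$ bits. No choice of masks, step sizes or local learning rule closes this gap.

3) *The shortest useful packet is determined to leading order.* Suppose that no client is visited twice, as is typical when $K$ is very large. We ask for accuracy $\varepsilon$ within $O(D\log(1/\varepsilon))$ visits, as Online-Fed achieves with $C=1$. By Theorem 1, $b=\lceil\frac D4\log_2\frac1\varepsilon\rceil$ bits each way suffice. By (6), it is necessary that

$$b\ge\frac D4\Big(\log_2\frac1\varepsilon-2\log_2\log_2\frac1\varepsilon-O(1)\Big).$$

Hence, to leading order, the shared fraction $M/D$ of PSO-Fed cannot fall below $\log_2(1/\varepsilon)/(4Q)$ without losing that convergence speed.

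4) *Scope.* These results do not contradict the simulations in [2], where each client sees a rich stream and can learn much of the function alone. The inputs in Proposition 1 may be widely spread relative to the kernel width. We do not prove a corresponding bound for narrowly distributed inputs.

## VI. Conclusions

For clients with few distinct inputs and uniformly distributed features, shortening both links has the effect of label noise, and local learning cannot remove it. In the range of Theorem 3, the optimal number of rounds is $\lceil\frac{KD}{Cb}\ln(1+\frac{D}{rK\varepsilon})\rceil$ up to absolute constants. The error therefore decays at best in inverse proportion to the traffic until a typical client has exchanged order $D$ bits. It remains open whether the factor $1+B/D$ in (6) can be removed, and what the optimal rate is when $b<r$.

## Appendix A: Two Analytic Lemmas

We write $\hat g(\xi)=\int g(x)e^{\mathrm i\xi^Tx}dx$ and use the convention $0/0=0$.

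**Lemma 2:** For every nonnegative Schwartz function $\rho$ on $\mathbb R$, every $y\in\mathbb R$ and every $\Lambda>0$,

$$\frac{\rho'(y)^2}{\rho(y)}\lesssim\int\frac{\Lambda^3\rho(t)\,dt}{(1+\Lambda|t-y|)^5}+\int_{|\xi|\ge\Lambda}\xi^2|\hat\rho(\xi)|\,d\xi . \tag{9}$$

*Proof:* By translation and scaling, assume $y=0$ and $\Lambda=1$. Fix a Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. On $[-1,1]$, the function $\rho*\psi$ and its second derivative are bounded by a constant times the first integral in (9). By Fourier inversion, $\rho-\rho*\psi$ and its second derivative are bounded by the second integral.

So $\rho\le R$ and $|\rho''|\le R$ on $[-1,1]$, where $R$ is a constant times the right side of (9). Taylor's formula and nonnegativity give

$$0\le\rho(0)-x|\rho'(0)|+Rx^2/2,\qquad 0\le x\le1.$$

If $\rho(0)>0$, the choice $x=\sqrt{\rho(0)/R}$ yields $\rho'(0)^2\le\frac94R\rho(0)$. If $\rho(0)=0$, then $\rho'(0)=0$. □

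For $z$ uniform on $[-1,1]^D$ and a Borel subset $F$ of the cube, write $\alpha(F)=\Pr(z\in F)$ and $\chi_F(u)=\mathbb E[e^{\mathrm iu^Tz}\mid z\in F]$. Set $\chi_F=0$ if $F$ is null.

**Lemma 3:** Let $E$ be a subspace of dimension $r-1$, let $w\sim p_0$, and let $w'$ be its projection onto $E$. Let the set $F$ depend measurably on $w'$ only. For $q\ge2$ and $\xi\ne0$,

$$\mathbb E\big[\alpha(F)\,|\chi_F(\xi w)|^q\big]\le c_2^D\Big(\frac{d}{q\xi^2}\Big)^{d/2},$$

where $c_2\ge1$ is an absolute constant.

*Proof:* Let $q'=q/(q-1)$. Beckner's inequality [16] on $\mathbb R^d$ states that

$$\int|\hat g|^q\le(2\pi)^d\Big(\frac{(q')^{q-1}}{q}\Big)^{d/2}\|g\|_{q'}^q .$$

Since $(q')^{q-1}\le e$ and $\|g\|_{q'}^q\le\|g\|_\infty\|g\|_1^{q-1}$, this implies

$$\int|\hat g|^q\le(4\pi^2e/q)^{d/2}\,\|g\|_\infty\quad\text{whenever }\|g\|_1\le1. \tag{10}$$

Write $w=w'+w''$ and $z=z'+z''$ along $E\oplus E^\perp$, where $\dim E^\perp=d$. Fix $w'$ with $\alpha(F)>0$. Then $\chi_F(\xi w)=\hat g(\xi w'')$ for

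$$g(z'')=\frac{2^{-D}}{\alpha(F)}\int_E1_F(z'+z'')\,e^{\mathrm i\xi z'^Tw'}dz' .$$

Let $v_0$ be the volume of the ball of radius $\sqrt D$ in $E$, with $v_0=1$ if $r=1$. Comparison with a Gaussian integral gives $v_0\le(2\pi e)^{D/2}$. We have $\|g\|_1\le1$ and $\|g\|_\infty\le v_0/\alpha(F)$. By (10),

$$\alpha(F)\int_{E^\perp}|\chi_F(\xi w)|^q\,dw''\le v_0\Big(\frac{4\pi^2e}{q\xi^2}\Big)^{d/2}.$$

Multiply by the bound $p_0\le D^{D/2}$, and integrate $w'$ over the unit ball of $E$, which has volume $v_0D^{-(r-1)/2}$. The result is $v_0^2\big(4\pi^2eD/(q\xi^2)\big)^{d/2}$, and $D\le2d$ completes the proof. □

## Appendix B: Proof of Lemma 1

If $U=0$, then $J=0$. Otherwise, put

$$h=r+\min\{U,D\},\qquad \Omega=(6c_2)^2\sqrt m\,2^{B/d},\qquad \Lambda=\Omega^{m/(m-1)}\ge1 .$$

Since $m^{1/(m-1)}\le2$, it suffices to prove $\mathbb EJ\lesssim rh\Lambda^2$.

*Step 1: Reduction to the label scores.* Fix a $1$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\le3^D$. Fix $w$. For each $A\in\mathcal P_w$, choose $u_A\in\mathcal U$ such that

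$$\|\mathbb E[Z^Ts\mid A]\|\le2\,\mathbb E[(Zu_A)^Ts\mid A].$$

Let $A$ now denote the random cell containing $(Z,y)$. For $\theta\in[0,1)$, define $v=\lfloor Zu_A+\theta\mathbf 1\rfloor\in\mathbb Z^r$, so that $\int_0^1v\,d\theta=Zu_A$. Let $X_i$ consist of all rows and labels except the $i$th. The Jensen and Cauchy–Schwarz inequalities give

$$J(\mathcal P_w,w)\le4\int_0^1\mathbb E\Big[\big(v^T\mathbb E[s\mid A,v]\big)^2\Big]d\theta\le4\sum_{i=1}^r\int_0^1\mathbb E\Big[\|v\|^2\,\mathbb E[s_i\mid A,v,X_i]^2\Big]d\theta . \tag{11}$$

Whatever the labels are, $\|v\|^2$ is at most

$$H=\max_{A\in\mathcal P_w}\big(\|Zu_A\|+\sqrt r\big)^2 .$$

For a unit vector $u$, the entries of $Zu$ are independent and sub-Gaussian with variance proxy $1/3$, so $\mathbb Ee^{\|Zu\|^2}\le3^{r/2}$. A union bound over at most $\min\{2^U,3^D\}$ vectors gives

$$\mathbb E[H^2\mid w]\lesssim h^2. \tag{12}$$

It remains to show, for fixed $i$ and $\theta$, that the last expectation in (11) is $\lesssim h\Lambda^2$ on average over $w$.

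*Step 2: Slicing by the label.* Condition on $w$ and $X_i$. From here on, $z^T$ denotes the $i$th row and $y$ its scalar label. For each value $o$ of the pair $(A,v)$, let $F_{o,y}$ be the set of $z$ for which $(z,y)$ produces $o$. For every $y$, these sets partition the cube. With $\varphi_\sigma$ the $\mathcal N(0,\sigma^2)$ density, define the nonnegative Schwartz functions

$$\rho_{o,y}(t)=\mathbb E_z\big[1_{F_{o,y}}(z)\,\varphi_\sigma(t-z^Tw)\big].$$

Then $\Pr(o)=\int\rho_{o,y}(y)\,dy$ and $\mathbb E[s_i1_o]=-\int\rho'_{o,y}(y)\,dy$, where the derivative is in $t$. By Cauchy–Schwarz, the conditional version of the last expectation in (11) is at most

$$\int\sum_o\|v\|^2\,\frac{\rho'_{o,y}(y)^2}{\rho_{o,y}(y)}\,dy .$$

Apply Lemma 2 with the cutoff $\Lambda_y=\Lambda(1+|y|)$. Let $I_1$ and $I_2$ be the contributions of the two terms in (9), averaged over $w$ and $X_i$.

*Step 3: Low frequencies.* We have $\Lambda\le\Lambda_y\le\Lambda(1+|t|)(1+\Lambda|t-y|)$. Therefore

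$$\int\frac{\Lambda_y^3\,dy}{(1+\Lambda_y|t-y|)^5}\le\Lambda^3(1+|t|)^3\int\frac{dy}{(1+\Lambda|t-y|)^2}=2\Lambda^2(1+|t|)^3 .$$

Also, $\sum_o\|v\|^21_{F_{o,y}}(z)\le H$ for every $y$. The variable $z^Tw+\sigma\nu_i$ has a uniformly bounded sixth moment. By (12) and Cauchy–Schwarz,

$$I_1\le2\Lambda^2\,\mathbb E\big[H\,(1+|z^Tw+\sigma\nu_i|)^3\big]\lesssim h\Lambda^2 .$$

*Step 4: High frequencies.* Fix $y$ and $\xi\neq0$, and take $q=d/m\ge2$. Write $\alpha_o=\alpha(F_{o,y})$ and $\chi_o=\chi_{F_{o,y}}(\xi w)$. Then

$$|\hat\rho_{o,y}(\xi)|\le\alpha_o|\chi_o|,\qquad \sum_o\alpha_o=1,\qquad \mathbb E\sum_o\alpha_o\|v\|^4\le\mathbb EH^2.$$

Hölder's inequality gives

$$\mathbb E\sum_o\|v\|^2|\hat\rho_{o,y}(\xi)|\lesssim h\Big(\mathbb E\sum_o\alpha_o|\chi_o|^q\Big)^{1/q}. \tag{13}$$

Every nonempty $F_{o,y}$ has the form

$$\{z:\ (X_i,z,y)\in A,\ \lfloor z^Tu+\theta\rfloor=j\},\qquad A\in\mathcal A,\quad u\in\mathcal U,\quad |j|\le\sqrt D+1,$$

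and distinct nonempty slices correspond to distinct triples $(A,u,j)$. We bound the sum on the right of (13) by the sum over all triples, of which there are at most $2^B6^D$. This removes the dependence on $\mathcal P_w$.

Condition on the other $r-1$ rows and their noise variables, which are independent of $w$. The set attached to a triple then depends on $w$ only through its projection onto the span of those rows. This span has dimension $r-1$ almost surely, so Lemma 3 applies. Since $D\le2d$,

$$\Big(\mathbb E\sum_o\alpha_o|\chi_o|^q\Big)^{1/q}\le\Big(2^B(6c_2)^D(m/\xi^2)^{d/2}\Big)^{m/d}\le(\Omega/|\xi|)^m .$$

The set $\{y:\Lambda_y\le|\xi|\}$ is empty for $|\xi|<\Lambda$, and otherwise has length at most $2|\xi|/\Lambda$. Using $m\ge5$ and $\Omega^m=\Lambda^{m-1}$, we obtain

$$I_2\lesssim\frac h\Lambda\int_\Lambda^\infty\xi^3\Big(\frac\Omega\xi\Big)^md\xi=\frac{h\,\Omega^m\Lambda^{3-m}}{m-4}\le h\Lambda^2 .$$

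Summing $I_1+I_2$ over the $r$ rows in (11) proves the lemma. □
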